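# Combinations of Juntas are Easier to Test than to Learn Exactly for Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a Boolean function $F$ on $r$ bits, and consider functions $F(g_1,\dots,g_r)$ on $\{0,1\}^n$ in which each $g_i$ is a $k$-junta. We determine how many random examples are needed, under an unknown distribution, to test for this form and to find the variables of the $r$ juntas. Both tasks have sample size
$$\Theta\left(\frac1\varepsilon\left(2^{k(1-1/t)}\log^{1/t}\binom nk+\log\binom nk\right)\right),$$
and brute-force search attains it. If $F$ is a decision list, then $t$ is an integer computed from the list by the Stern–Brocot recurrence. It equals $2$ for a single junta, $r+1$ for an OR, and a Fibonacci number for an alternating list. For every other $F$ we have $t=\infty$, and both tasks cost as much as learning.

## 1 Introduction

A disease may have more than one cause. Suppose that $x\in\{0,1\}^n$ lists a patient's test results, that there are two mechanisms, each governed by $k$ of the results, and that the patient is ill when either mechanism is active. The diagnosis is then $g_1(x_{S_1})\vee g_2(x_{S_2})$.

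With one mechanism, the diagnosis is a $k$-junta. Write
$$N:=2^k,\qquad L:=\ln\binom nk .$$
Beretta, Harms, and Koch [BHK26] proved that testing a junta and selecting its variables both take $\Theta((\sqrt{NL}+L)/\varepsilon)$ examples, whereas learning it takes $\Theta((N+L)/\varepsilon)$. Their theorem suggests two questions:

1. Does any of this saving survive when there are several mechanisms?
2. Does it matter how the mechanisms are combined?

A *combiner* is a function $F\colon\{0,1\}^r\to\{0,1\}$ that depends on all $r\ge1$ inputs. For a tuple $S=(S_1,\dots,S_r)$ of $k$-subsets of $[n]$, possibly overlapping, let $\mathcal H_F(S)$ consist of the functions
$$F\big(g_1(x_{S_1}),\dots,g_r(x_{S_r})\big),\qquad g_i\colon\{0,1\}^k\to\{0,1\}.$$
Let $\mathcal H_F:=\bigcup_S\mathcal H_F(S)$. An algorithm receives independent examples $(x,f(x))$, with $x$ drawn from an unknown distribution $\mathcal D$. Distance is the probability of disagreement under $\mathcal D$. The algorithm must do one of the following with probability $3/4$.

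1. **Testing:** Accept if $f\in\mathcal H_F$, and reject if $f$ has distance more than $\varepsilon$ from $\mathcal H_F$.
2. **Feature selection:** Given that $f\in\mathcal H_F$, output a tuple $T$ such that $f$ is within distance $\varepsilon$ of $\mathcal H_F(T)$.

For $r=1$ these are the problems of [BHK26], and their "obvious algorithm" makes sense for every $F$.

> **Algorithm 1.** Draw $m$ examples. If some $\mathcal H_F(T)$ contains a function agreeing with all of them, output such a $T$ (or accept). Otherwise reject.

> **Theorem 1.1 (Informal).** For every fixed combiner $F$, testing and feature selection both have sample size $\Theta\big(\frac1\varepsilon(N^{1-1/t}L^{1/t}+L)\big)$, where $t=t(F)$ is defined below. Algorithm 1 is optimal for both.

A combiner is a *decision list* [Riv87] if, after permuting and negating inputs, it has the form
$$\text{if }u_1\text{ then }b_1,\ \text{ else if }u_2\text{ then }b_2,\ \dots,\ \text{ else if }u_r\text{ then }b_r,\ \text{ else }1-b_r. \tag{1}$$
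Permuting and negating inputs does not change $\mathcal H_F$, so we always take decision lists in this form.

> **Definition 1.2 (Witness number).** For the list (1), start with counters $c_0=c_1=1$. For $i=1,\dots,r$, replace $c_{b_i}$ by $c_0+c_1$. Let $t(F)$ be the final value of $c_{b_r}$. If $F$ is not a decision list, let $t(F)=\infty$ and $1/t=0$.

The counters are the numerator and denominator along a path in the Calkin–Wilf form of the Stern–Brocot tree. Lemmas 2.1 and 3.5 show that $t(F)$ is the largest size of a minimal inconsistent set of constraints, so it does not depend on how the list is written. Some examples, for constant $\varepsilon$ and $L\le N$:

| Combiner | $t$ | Sample size |
|---|---|---|
| $u_1$ [BHK26] | $2$ | $N^{1/2}L^{1/2}$ |
| $u_1\vee u_2$ | $3$ | $N^{2/3}L^{1/3}$ |
| $u_1\vee u_2\vee u_3$ | $4$ | $N^{3/4}L^{1/4}$ |
| $u_1\vee(u_2\wedge u_3)$ | $5$ | $N^{4/5}L^{1/5}$ |
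| $u_1\vee(u_2\wedge(u_3\vee u_4))$ | $8$ | $N^{7/8}L^{1/8}$ |
| $u_1\oplus u_2$, or majority of three | $\infty$ | $N$ |

### 1.1 Faster Algorithms That Do Not Exist

There are good reasons to expect Algorithm 1 to be wasteful when $r\ge2$. Refuting a tuple for $g_1\vee g_2$ may take three examples: a positive one, a negative one matching it on $S_1$, and a negative one matching it on $S_2$. But already the *pairs* of examples that match on $S_1$ tend to have correlated labels. One could try to locate the sets from pairs, with about $\sqrt{NL}$ examples, and then check a single tuple with about $N^{2/3}$ more. Theorem 1.1 shows that no such plan works for all distributions.

For majority, one might hope at least for a logarithmic saving over learning, like the one known for testing support size [GR16, FH25]. The theorem excludes this too.

### 1.2 The Wider Picture: Testing vs. Learning

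Goldreich, Goldwasser, and Ron [GGR98] asked which classes are easier to test than to learn. The authors of [BHK26] also ask when two-sided error helps, and they report juntas as the first natural class of Boolean functions whose sample size in this model is known up to a constant factor.

Theorem 1.1 answers both questions for all the classes $\mathcal H_F$. Each contains the $k$-juntas and has at most $2^{rN}e^{rL}$ members, so learning it costs $\Theta((N+L)/\varepsilon)$. Testing can therefore beat learning exactly when $F$ is a decision list, and two-sided error never saves more than a constant factor. The combiner need not be known in advance:

> **Corollary 1.3.** Consider decision lists with at most $r$ rules whose conditions are arbitrary $k$-juntas. Testing and feature selection for this class obey Theorem 1.5 below with $t=\mathrm{Fib}_{r+2}$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

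The lower bound of [BHK26] holds for a known product distribution. Ours uses unknown distributions with dependent coordinates, so the following remains open.

> **Question 1.4.** For which combiners are testing and feature selection equivalent under the uniform distribution?

### 1.3 Comparison to Other Work

The closest result is the case $r=1$ in [BHK26], which sharpened [AHW16, BFH21]. For $r\ge2$ we know of no earlier upper bound below the cost of learning, even for an OR of two juntas. Treating $f$ as an $rk$-junta costs at least $2^{rk/2}\ge N$ examples and says nothing about its decomposition.

Whether a given data set admits such a decomposition has been studied as a computational problem [BGHIK95]. Ono, Yagiura, and Ibaraki [OYI01] proposed an index for the amount of random data at which spurious decompositions $g(x_{S_0},h(x_{S_1}))$ disappear. Their index is not a lower bound for arbitrary testers.

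For a fixed tuple, fitting the tables $g_i$ is a constraint satisfaction problem. Tree obstructions are classical in that area [NT00], and testability has been studied there in query models, for example in [CY19]. Our Lemma 3.7 is a form of the characterization of decision lists as renamed double Horn functions, due to Eiter, Ibaraki, and Makino [EIM02].

### 1.4 Proof Overview

All hidden constants depend only on $r$. The precise result is as follows.

> **Theorem 1.5.** For every $r$ there is $C$ such that the following holds for every combiner $F$ on $r$ bits, with $t=t(F)$. If $k\ge C$, $n\ge Ck$, and $0<\varepsilon\le1/C$, then testing $\mathcal H_F$ and feature selection for $\mathcal H_F$ each have sample complexity
> $$\Theta\Big(\frac1\varepsilon\big(N^{1-1/t}L^{1/t}+L\big)\Big).$$
> The lower bound allows two-sided error. Algorithm 1 attains the upper bound for all $1\le k<n$ and $\varepsilon\in(0,1)$.

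#### 1.4.1 Upper Bounds

For a decision list, every refutation of a tuple contains a refutation with at most $t$ examples. If the tuple is far from correct, then $O(N/\varepsilon)$ examples contain $N$ disjoint refutations. A random fraction of about $(L/N)^{1/t}$ of these examples is very likely to retain one. Fischer et al. [FLNRRS02] used disjoint witnesses in this way to test monotonicity.

#### 1.4.2 Lower Bounds

For a decision list, we build a minimal refutation shaped like a tree on $t$ examples and detach one leaf. The hard distribution contains $\Theta(N)$ copies of the leaf, placed uniformly at random, and $\Theta(N)$ copies of the remaining tree. If one of the latter matches a leaf on a hidden set of variables, we cut an odd number of its edges, which removes the contradiction. Otherwise we cut an even number.

An algorithm learns this parity only by drawing all $t-1$ examples of the copy. With $m$ examples it sees about $m$ leaves and $N(m/N)^{t-1}$ parities. We prove that these look independent until the product of the two counts reaches order $NL$.

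For other combiners, we construct instances on which a sample is uninformative until its collision graph has a cycle. In both cases, extra examples force any accurate hypothesis to divide the variables among its juntas in the intended way.

## 2 Upper Bounds

### 2.1 Small Witnesses

A *constraint* is a tuple $(a_1,\dots,a_r;y)$. We call $a_i$ its *cell of sort $i$* and $y$ its label. Tables $g_1,\dots,g_r$ *satisfy* it if $F(g_1(a_1),\dots,g_r(a_r))=y$. A set of constraints is *inconsistent* if no tables satisfy all of them.

For a fixed tuple $T$, each example gives a constraint $(x_{T_1},\dots,x_{T_r};f(x))$. When $r=1$, testing consistency is the "supported on one per pair" problem of [BHK26].

> **Lemma 2.1.** If $F$ is a decision list, every inconsistent set has an inconsistent subset of size at most $t(F)$.

*Proof.* Let $W_0$ be the set. For $i=1,\dots,r$, put $g_i(a)=0$ if some constraint in $W_{i-1}$ has label $1-b_i$ and has $a$ as its cell of sort $i$. Otherwise put $g_i(a)=1$. Let $W_i$ consist of the constraints in $W_{i-1}$ with $g_i(a_i)=0$.

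Write $c^i_y$ for the counters after $i$ steps. We claim that each $p\in W_i$ with label $y$ belongs to a subset of $W_0$, of size at most $c^i_y$, that forces the first $i$ cells of $p$ to have value $0$. For $i=0$, take $\{p\}$. For $i\ge1$ there are two cases.

- If $y\ne b_i$, keep the previous set. It also forces the cell of sort $i$ to be $0$, since otherwise rule $i$ would give the wrong label.
- If $y=b_i$, then $p$ shares its cell of sort $i$ with some $p'\in W_{i-1}$ of the opposite label. Take the union of their previous sets. It has size at most $c^{i-1}_0+c^{i-1}_1=c^i_y$.

The tables $g_i$ satisfy every constraint outside $W_r$, and every constraint in $W_r$ with label $1-b_r$. Hence some $p\in W_r$ has label $b_r$. Its set forces the output $1-b_r$ at $p$, so that set is inconsistent. ∎

### 2.2 Refuting a Tuple

> **Lemma 2.2.** Suppose $f$ has distance more than $\varepsilon$ from $\mathcal H_F(T)$, and let $\ell\ge1$. Then $O((N^{1-1/t}\ell^{1/t}+\ell)/\varepsilon)$ examples are inconsistent for $T$ with probability at least $1-3e^{-\ell}$.

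*Proof.* There are $2^{rN}$ choices of tables. By a union bound, $\lceil(rN+\ell)/\varepsilon\rceil$ examples are consistent with probability at most $e^{-\ell}$. This handles $t=\infty$ and $\ell>N$.

Otherwise, consider $M=\lceil8(r+t)N/\varepsilon\rceil$ examples. By the Chernoff bound, every choice of tables violates more than $tN$ of them, except with probability $2^{rN}e^{-(r+t)N}\le e^{-\ell}$. Repeated use of Lemma 2.1 then gives $N$ disjoint inconsistent subsets, each of size at most $t$.

Keep each example independently with probability $\theta=(\ell/N)^{1/t}$. The probability that no subset is kept in full is at most $(1-\theta^t)^N\le e^{-\ell}$. More than $2\theta M$ examples are kept with probability at most $e^{-\theta M/3}\le e^{-\ell}$. Given their number, the kept examples are independent draws, so $\lceil2\theta M\rceil$ draws suffice. ∎

Take $\ell=rL+3$ and a union bound over the $e^{rL}$ tuples. With probability at least $1-3e^{-3}>3/4$, every tuple at distance more than $\varepsilon$ is refuted. A correct tuple is never refuted. This proves both upper bounds in Theorem 1.5.

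## 3 Lower Bounds for Testing and Feature Selection

Throughout this section, put
$$d:=k-6,\qquad w:=\Big\lfloor\frac{n-1}{rk}\Big\rfloor,\qquad Q:=2^d,\qquad \Lambda:=d\ln w.$$
By choosing $C$ large, we may assume that $d$ is sufficiently large and $w\ge\max(16,10r)$. Then $Q=\Theta(N)$ and $\Lambda=\Theta(L)$.

If $H$ is a matrix and $\tau$ chooses a column for each row, then $H[\tau]$ is the string of chosen entries.

### 3.1 A Hiding Lemma

Let $\Pi$ be a list of $\mathrm{Poi}(Q\ln2)$ independent uniform matrices in $\{0,1\}^{d\times w}$, and let $\tau\in[w]^d$ be independent and uniform. For $z\in\{0,1\}^d$, define
$$\psi(z):=\mathbf 1\big[H[\tau]=z\text{ for some }H\in\Pi\big]. \tag{2}$$
Given $\tau$, the bits $\psi(z)$ are independent and uniform. Thus $H\mapsto\psi(H[\tau])$ is a random junta that equals $1$ on all of $\Pi$, although $\Pi$ is independent of $\tau$.

> **Lemma 3.1.** Let $\Pi'$ keep each member of $\Pi$ independently with probability $\theta$, and let $H_1,\dots,H_s$ be fresh uniform matrices. Suppose that $\Lambda\le Q$ and
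> $$s(\theta+s/Q)\le\Lambda/2300 .$$
> Then replacing the bits $\psi(H_l[\tau])$ by independent uniform bits changes the law of $\big(\Pi',(H_l,\psi(H_l[\tau]))_{l\le s}\big)$ by at most $1/10$ in total variation.

The case $\theta=0$ is essentially the random-junta bound of [BHK26]. As in that paper, we compute a second moment and split according to the overlap of two sets of variables.

*Proof.* Let $(\tau,\psi)$ and $(\tau',\psi')$ be conditionally independent copies given $\Pi'$, and put
$$\Gamma:=\mathbb E_H\,(-1)^{\psi(H[\tau])+\psi'(H[\tau'])}.$$
Expanding the square of the likelihood ratio shows that the $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E(1+\Gamma)^s\le\mathbb E\,e^{s\Gamma}. \tag{3}$$

Fix $\tau,\tau'$ that agree in exactly $i$ rows. The $i$ common entries partition the matrices into $2^i$ blocks. For a block $B$, let $U_B$ be the sum of $(-1)^{\psi(z)}$ over the $2^{d-i}$ strings $z$ compatible with $B$, divided by $2^{(d-i)/2}$. Define $U'_B$ from $\psi'$ in the same way. The remaining entries chosen by $\tau$ and $\tau'$ are disjoint, so
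$$\Gamma=\frac1Q\sum_BU_BU'_B .$$
The pairs $(U_B,U'_B)$ are independent, because they depend on Poisson points in disjoint blocks. We bound one pair $(U,U')$.

With probability $1-2^{-\theta}$, some $H\in\Pi'$ has $H[\tau]=z$, and then $\mathbb E[(-1)^{\psi(z)}\mid\Pi']=-1$. Otherwise this conditional mean is $2^\theta-1$. These conditional means are independent over $z$, with mean $0$ and variance $2^\theta-1\le\theta$. By conditional independence and Cauchy–Schwarz,
$$\mathbb E[UU']=\mathbb E\big[\mathbb E[U\mid\Pi']\,\mathbb E[U'\mid\Pi']\big]\le\theta .$$

Each of $U,U'$ is a normalized sum of independent signs, so $\mathbb Ee^{U^2/4}\le\sqrt2$, and likewise for $U'$. Since $|UU'|\le(U^2+U'^2)/2$, Cauchy–Schwarz gives $\mathbb Ee^{|UU'|/4}\le\sqrt2$. The hypotheses imply $\mu:=s/Q\le1/4$. Expanding the exponential,
$$\mathbb Ee^{\mu UU'}\le1+\mu\theta+(4\mu)^2\sqrt2\le e^{23\mu(\theta+\mu)} .$$
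Multiplying over the blocks gives
$$\mathbb E[e^{s\Gamma}\mid\tau,\tau']\le\exp(2^{i-d}\Lambda/100).$$

Now average over $i\sim\mathrm{Bin}(d,1/w)$. We have $\Pr[i>d/2]\le2^dw^{-d/2}\le w^{-d/4}$, so these values contribute at most $w^{d/100-d/4}$.

For $i\le d/2$, put $\delta=d2^{-d/2}$. Then $2^{i-d}\Lambda\le1+\delta i\ln w$, where the case $i=0$ uses $\Lambda\le Q$. These values contribute at most
$$e^{1/100}\,\mathbb E\,w^{\delta i/100}=e^{1/100}\Big(1+\frac{w^{\delta/100}-1}{w}\Big)^d\le e^{(1+\delta d)/100},$$
since $w^x-1\le xw$ for $0\le x\le1$. For large $d$, it follows that $\chi^2\le0.04$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/10$. ∎

### 3.2 Hard Setups

We first work in a model where each junta must choose one entry from every row of its own matrix.

A *record* is a tuple $(A_1,\dots,A_r;y)$ with $A_i\in\{0,1\}^{(d+2)\times w}$ and $y\in\{0,1\}$. A *reading* $\sigma=(\sigma_1,\dots,\sigma_r)$, with $\sigma_i\in[w]^{d+2}$, turns it into the constraint $(A_1[\sigma_1],\dots,A_r[\sigma_r];y)$. For a distribution $P$ on records, let $\mathrm{err}(P,\sigma)$ be the least probability, over all choices of tables, that this constraint is violated.

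A reading *avoids* $j$ if no $\sigma_i$ chooses column $j$ in the last row. In particular, every reading avoids $0$.

> **Definition 3.2.** An *$(m,\eta)$-hard setup* consists of random distributions $P_0,P_1,\dots,P_w$ on records, with the following properties.
> - **Realizable:** For $j\ge1$, there is always a reading with $\mathrm{err}(P_j,\sigma)=0$.
> - **Far:** For each $j\ge0$, with probability at least $0.99$, every reading that avoids $j$ has $\mathrm{err}(P_j,\sigma)\ge\eta$.
> - **Hidden:** For $j\ge1$, the law of $m$ independent draws from the random $P_j$ is within total variation $1/5$ of the corresponding law for $P_0$.

> **Lemma 3.3.** Let $\beta=8^{-r}/16$. If an $(m,\eta)$-hard setup exists and $\varepsilon\le\min(\beta,\eta)/4$, then testing and feature selection each require at least $\eta m/(200\varepsilon)$ examples.

We prove this in Section 3.5. Our setups use two conventions.

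**Addresses.** The first $d+1$ rows of a matrix form its *address*. A *public* address has identical columns and is zero in row $d+1$. There are $Q$ public addresses. A *hidden* address is a matrix $H\in\{0,1\}^{d\times w}$ followed by a row of ones. Every reading distinguishes public addresses from each other and from hidden addresses.

**Shares.** The last row is zero unless we say that it *carries a share* $b\in\{0,1\}$. In that case, under $P_j$ with $j\ge1$, it has $b$ in column $j$ and independent uniform bits elsewhere. Under $P_0$ the whole row is uniform. A reading that avoids $j$ therefore sees independent uniform bits in place of the shares.

The first setup adapts the parity argument of [AHW16, BHK26].

> **Proposition 3.4.** Every combiner has an $(\Omega(\Lambda),1/2)$-hard setup. If $\Lambda\le Q$, it also has an $(\Omega(\sqrt{Q\Lambda}),1/2)$-hard setup.

*Proof.* Choose $\tau$ uniformly and let $\psi$ be the parity function. A record has a uniform label $y$. In sort $1$ it has a uniform hidden address $H$ and carries the share $y\oplus\psi(H[\tau])$. Its other matrices are zero.

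Reading $\tau$ and column $j$ lets $g_1$ recover $y$. The other tables can be constants that make $F$ sensitive to its first input, so the setup is realizable. Under a reading that avoids $j$, the cells are independent of $y$, and the error is $1/2$.

For parities, the identity in (3) holds with $\Gamma=\mathbf 1[\tau=\tau']$, and gives $\chi^2\le2^m/w^d$ for $m$ draws. Hence the setup is hidden for $m=\lfloor d\log_2w\rfloor-3$.

For the second statement, take $\psi$ from (2) instead, and apply Lemma 3.1 with $\theta=0$ and $s=m$. ∎

### 3.3 Lower Bound for Decision Lists

Consider a graph whose vertices $v$ have labels $y_v\in\{0,1\}$ and whose edges have colors in $[r]$. A *solution* assigns a vector $u^v\in F^{-1}(y_v)$ to each vertex, so that $u^v_i=u^{v'}_i$ across every edge $vv'$ of color $i$. The following lemma is proved in Appendix B.

> **Lemma 3.5.** If $F$ is a decision list, there is a labeled tree on $t(F)$ vertices that has no solution, but has one after any single edge is deleted. Edges that meet at a vertex have different colors.

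> **Proposition 3.6.** Suppose $3\le t<\infty$ and $\Lambda\le cQ$, for a sufficiently small $c=c(r)>0$. Then there is an $(\Omega(Q^{1-1/t}\Lambda^{1/t}),\Omega(1))$-hard setup.

*Proof.* Take a leaf $v_0$ of the tree, joined to $v_1$ by an edge of color $i^*$. Delete $v_0$ to obtain a tree $\mathcal T$ with $t-1\ge2$ vertices. Fix $u^*\in F^{-1}(y_{v_0})$ and put $\alpha=u^*_{i^*}$.

By Lemma 3.5, $\mathcal T$ has a solution. Every such solution has $u^{v_1}_{i^*}=1-\alpha$, since otherwise $u^*$ would extend it to the whole tree. For the same reason, every vector in $F^{-1}(y_{v_0})$ has $\alpha$ in coordinate $i^*$. So if any edge of $\mathcal T$ is deleted, Lemma 3.5 gives a solution with $u^{v_1}_{i^*}=\alpha$.

**Construction.** Draw $\Pi,\tau,\psi$ as in (2). The distribution $P_j$ is uniform on the following multiset of records, which we call the *population*. All random entries are drawn once, when the population is created. Reserve one public address $o$.

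- *Leaves.* Each $H\in\Pi$ gives a record with label $y_{v_0}$. It has hidden address $H$ in sort $i^*$ and address $o$ in the other sorts.
- *Gadgets.* Make $M=\lfloor Q/(6t)\rfloor$ copies of $\mathcal T$. Each vertex $v$ of each copy gives a record with label $y_v$, and is assigned its own public address, different from $o$. It uses that address in every sort, with two exceptions. The endpoints of an edge of color $i$ both use, in sort $i$, the address of one fixed endpoint. Also, $v_1$ uses a fresh uniform hidden address $H$ in sort $i^*$.

Each endpoint of a gadget edge of color $i$ carries a share in sort $i$. The $2(t-2)$ shares of a gadget are uniform subject to having XOR equal to $\psi(H[\tau])$, where $H$ is that gadget's hidden address. These instructions do not conflict, because incident edges of the original tree have different colors.

Under a given reading, call a gadget edge *cut* if different bits are read from the two rows carrying its shares.

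**Realizable.** Read $\tau$ in sort $i^*$, and read column $j$ in every last row. On the hidden cell given by $z\in\{0,1\}^d$, let $g_{i^*}$ equal $\alpha$ if $\psi(z)=1$, and $1-\alpha$ otherwise. On address $o$, let $g_i=u_i^*$. This satisfies all leaves.

For a gadget with $\psi(H[\tau])=0$, use a solution of $\mathcal T$. A gadget with $\psi(H[\tau])=1$ has an odd number of cut edges. Delete one of them and use a solution with $u^{v_1}_{i^*}=\alpha$. Gadget records share a public cell only across an uncut edge, so these choices define tables that satisfy the whole population.

**Far.** Fix a reading that avoids $j$. The number of hidden cells occupied by leaves is $\mathrm{Bin}(Q,1/2)$. Except with probability $e^{-\Omega(Q)}$, at least $Q/3$ cells are occupied and the population has size at most $2Q$.

Condition on such a $\Pi$ and expose the gadgets one at a time. Call a gadget *successful* if it has no cut edge and its hidden cell is occupied by a leaf but by no earlier gadget. Whatever the history, this has probability at least
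$$2^{-(t-2)}\Big(\frac13-\frac MQ\Big)\ge2^{-t-1}.$$
Except with probability $e^{-\Omega(Q)}$, there are at least $2^{-t-2}M$ successes.

A successful gadget, together with a leaf in its hidden cell, is inconsistent by Lemma 3.5. These sets of records are disjoint, so the error is at least $2^{-t-2}M/(2Q)=\Omega(1)$. There are $w^{r(d+2)}\le e^{2r\Lambda}$ readings, and a union bound applies when $c$ is small.

**Hidden.** Draw each member of the population $\mathrm{Poi}(2m/M)$ times, independently. The population has at least $M$ members, so for $m\ge200$ there are at least $m$ draws with probability at least $0.99$. In that event, shuffling the draws and taking the first $m$ produces an ordinary sample.

Each member is observed independently with probability $\theta=1-e^{-2m/M}\le2m/M$. The multiplicities can be simulated from the list of observed members. It therefore suffices to compare these lists under $P_j$ and $P_0$, at an additional cost of $0.02$.

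Every vertex of $\mathcal T$ carries at least one share. If a gadget is not observed in full, its observed shares are therefore uniform and independent of everything else. Its hidden address is also independent and uniform. Such gadgets can be simulated in the same way under $P_j$ and $P_0$.

By Markov's inequality, at most $s=\lfloor100Q\theta^{t-1}\rfloor$ gadgets are observed in full, except with probability $0.01$. These gadgets and the observed leaves can be generated from the data in Lemma 3.1: use $\Pi'$ for the leaves, and give the $l$-th complete gadget the address $H_l$ and shares whose XOR is the $l$-th bit. The true bits produce the law under $P_j$. Uniform bits produce the law under $P_0$. Finally,
$$s(\theta+s/Q)\le10100\,Q\theta^t\le10100\,Q(2m/M)^t\le\Lambda/2300$$
when $m$ is a sufficiently small constant multiple of $Q^{1-1/t}\Lambda^{1/t}$. The total distance is at most $0.1+0.01+0.02<1/5$. ∎

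### 3.4 Lower Bound for All Other Combiners

Write $\mathrm{maj}$ for coordinatewise majority. We include a proof of the next lemma in Appendix B.

> **Lemma 3.7 (cf. [EIM02]).** If $F$ is not a decision list, then for every $p\in\{0,1\}^r$ there are $u,u'$ with $F(u)=F(u')\ne F(\mathrm{maj}(u,u',p))$.

> **Proposition 3.8.** If $F$ is not a decision list, there is an $(\Omega(Q),4^{-r})$-hard setup.

*Proof.* Reserve public addresses $o_0,o_1$, and call the other $Q-2$ public addresses *free*. Choose an independent uniform bit $\xi_i(a)$ for each sort $i$ and free address $a$.

To draw a record, choose a uniform ordered pair $(u,u')$ with $F(u)=F(u')$, and use this common value as the label. In each sort $i$:

- if $u_i=u'_i$, use address $o_{u_i}$;
- otherwise, use a uniform free address $a$ and carry the share $u_i\oplus\xi_i(a)$.

The uniform entries of the last rows are fresh in each draw.

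**Realizable.** Reading column $j$ lets $g_i$ recover $u_i$ in both cases.

**Far.** Fix tables and a reading that avoids $j$. Let $\phi_i(b)$ be the value of $g_i$ at address $o_b$. Every pair $(u,u')$ has probability at least $4^{-r}$, so we may assume that all records with $u=u'$ are satisfied. Then $F(\phi_1(u_1),\dots,\phi_r(u_r))=F(u)$ for all $u$.

Since $F$ depends on every input, each $\phi_i$ is a bijection, and so is its own inverse. Replacing every $g_i$ by $\phi_i\circ g_i$ changes no prediction. We may thus assume that $g_i$ has value $b$ at $o_b$.

For each sort $i$, independently draw a uniform free address and a uniform last bit, and let $p_i$ be the value of $g_i$ there. Conditional on $(u,u')$, the prediction on a record has the law of $F(\mathrm{maj}(u,u',p))$. By Lemma 3.7, every $p$ gives the wrong prediction for some pair. The error is therefore at least $4^{-r}$.

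**Hidden.** We use a forest argument, as in the lower bounds for bipartiteness and Max-Cut in [GR02, KKS15]. Condition on the addresses and the unordered pairs $\{u,u'\}$ of the $m$ records. These have the same law under $P_j$ and $P_0$.

Form a bipartite graph by joining a record to $(i,a)$ whenever it uses the free address $a$ in sort $i$. A cycle through $l$ records can be specified in at most $(mr(Q-2))^l$ ways, and each occurs with probability at most $(Q-2)^{-2l}$. For $m\le(Q-2)/(4r)$, the probability of a cycle is at most $\sum_{l\ge2}4^{-l}<1/5$.

If the graph is a forest, order the records so that each has at most one neighbor in common with all earlier records together. Its share at that neighbor is uniform given the past, because the orientation of $\{u,u'\}$ is fresh and $u_i\ne u'_i$. Its other shares involve fresh bits of $\xi$. All shares are thus independent and uniform, which gives the same law as under $P_0$. ∎

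### 3.5 From Setups to Functions, and Dependence on $\varepsilon$

Write $x\in\{0,1\}^n$ as a bit $x_0$, matrices $X_1,\dots,X_r\in\{0,1\}^{k\times w}$, and padding that is always zero. We embed a record $(A_1,\dots,A_r;y)$ by setting $x_0=y$ and appending four rows of ones to each $A_i$.

We now need examples that force a hypothesis to use a reading, and in particular to ignore $x_0$. Let $Z\subset\{0,1\}^k$ consist of the strings whose last four bits are not all ones. Let $\gamma(z)=1$ if the weight of $z$ is divisible by $3$, and $\gamma(z)=0$ otherwise. Fix $z^0,z^1\in Z$ with $\gamma(z^b)=b$.

Define a distribution $\Phi$ on examples as follows. With probability $1/2$, draw $(z_1,\dots,z_r)$ uniformly from $Z^r$. Otherwise draw it uniformly from $\{z^0,z^1\}^r$. Set $x_0=0$, make every column of $X_i$ equal to $z_i$, and use the label $F(\gamma(z_1),\dots,\gamma(z_r))$.

> **Proposition 3.9.** Let $h=G(g_1(x_{T_1}),\dots,g_r(x_{T_r}))$, where $|T_i|=k$ and $G$ is any Boolean function. Suppose $h$ has error less than $\beta=8^{-r}/16$ on $\Phi$. Then, after reordering, each $T_i$ consists of one entry from each row of $X_i$, and $h\in\mathcal H_F(T)$.

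*Proof.* Fix a sort $i$ and three distinct rows $a,a',a''$ of $X_i$. Draw $(z_1,\dots,z_r)$ uniformly from $(\{0,1\}^k)^r$, and consider the subcube obtained by varying these three bits of $z_i$. Fix values of the other inputs that make $F$ sensitive to input $i$. Let $E$ be the event that

- every $z_l$ with $l\ne i$ lies in $Z$ and has the prescribed value of $\gamma$, and
- one of the last four bits of $z_i$, outside $\{a,a',a''\}$, is zero.

Two uniform bits give each weight modulo $3$ with probability at least $1/4$. Hence $\Pr[E]\ge(\frac{15}{16}\cdot\frac14)^{r-1}\cdot\frac12\ge8^{-r}$.

On $E$, the subcube lies in $Z^r$, and its label is $\gamma(z_i)$ or its complement. Set the bits $(a,a')$ to $00$, $10$, and $11$ in turn. The labels then form three *different* functions of the bit $a''$.

Suppose that $h$ can form at most two such functions on any of these subcubes. Then, on $E$, it errs at one of the eight points. Its error on $\Phi$ is therefore at least $\frac12\cdot\frac18\Pr[E]\ge\beta$, a contradiction. We apply this observation twice.

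First, if no $T_l$ meets row $a''$, then $h$ forms only constant functions of that bit. So all $rk$ rows are met. Since $\sum_l|T_l|=rk$, each row is met by exactly one set, in exactly one entry, and the sets contain nothing else.

Second, since $k>r$, some $T_l$ meets two rows $a,a'$ of $X_i$. If it misses another row $a''$ of $X_i$, then $h$ depends on $(a,a')$ only through the single bit $g_l$, which does not depend on $a''$. Again $h$ forms at most two functions. Thus $T_l$ meets every row of $X_i$, and we reorder so that $l=i$.

Finally, each point of $\{z^0,z^1\}^r$ has mass greater than $\beta$, so $h$ is correct on all of them. With $\phi_i(b)=g_i(z^b)$, this says that $F(u)=G(\phi_1(u_1),\dots,\phi_r(u_r))$. Each $\phi_i$ is a bijection because $F$ depends on $u_i$. Hence $h=F(\phi_1^{-1}\circ g_1,\dots,\phi_r^{-1}\circ g_r)$. ∎

*Proof of Lemma 3.3.* Put $\rho=2\varepsilon/\eta\le1/2$. In *world $j$*, examples come from $(1-\rho)\Phi+\rho P_j$. The two parts have disjoint supports, and embedded records have label $x_0$, so the label is a function of $x$.

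For $j\ge1$, this function extends to a member of $\mathcal H_F$. Take the realizing reading, together with any entry of each appended row. Let $g_i$ equal $\gamma$ on $Z$ and the realizing table outside $Z$.

Any hypothesis within distance $\varepsilon$ has error at most $2\varepsilon<\beta$ on $\Phi$, and at most $\eta/2$ on $P_j$. By Proposition 3.9, its tuple induces a reading. When the Far property holds, that reading does not avoid $j$. In world $0$, no such hypothesis then exists.

Suppose an algorithm uses at most $m/(100\rho)$ examples. By Markov's inequality, more than $m$ of them come from $P_j$ with probability at most $0.01$. Its outputs in worlds $j$ and $0$ are therefore within total variation $0.21$.

A tester accepts with probability at least $0.75$ in world $1$ and at most $0.26$ in world $0$, which is a contradiction.

For a selector, let $E_j$ be the event that its output, after reordering, induces a reading that does not avoid $j$. This has probability at least $0.74$ in world $j$. At most $r$ of the events $E_1,\dots,E_w$ can hold together, so one of them has probability at most $r/w\le0.1$ in world $0$. This is also a contradiction. ∎

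*Proof of the lower bounds in Theorem 1.5.* Apply Lemma 3.3 to the setups above. Proposition 3.4 always gives $\Omega(L/\varepsilon)$. If $t=\infty$, Proposition 3.8 gives $\Omega(N/\varepsilon)$.

If $t<\infty$ and $\Lambda\le cQ$, we obtain $\Omega(N^{1-1/t}L^{1/t}/\varepsilon)$ from Proposition 3.4 when $t=2$, and from Proposition 3.6 when $t\ge3$. If $\Lambda>cQ$, then $N^{1-1/t}L^{1/t}=O(L)$, and the first bound suffices. ∎

## Appendix A: Unknown Decision Lists

*Proof of Corollary 1.3.* After dropping redundant final rules and prepending rules that never fire, the class is the union of $\mathcal H_F$ over the $2^r$ lists (1). A selector succeeds if its tuple is good for any one of these lists.

By induction, after $i$ steps the larger counter is at most $\mathrm{Fib}_{i+2}$ and the smaller is at most $\mathrm{Fib}_{i+1}$. Equality holds when the outputs alternate. Hence $\max_Ft(F)=\mathrm{Fib}_{r+2}$.

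The upper bound follows from Lemma 2.2 with a further union bound over $F$. For the lower bound, use the hard setups for an alternating list. Proposition 3.9 allows an arbitrary outer function $G$, so the proof of Lemma 3.3 applies to the union unchanged. ∎

## Appendix B: Deferred Proofs from Section 3

*Proof of Lemma 3.5.* We build rooted trees $\mathcal T^i_y$ with root label $y$. Let $\mathcal T^0_y$ be a single vertex. At step $i$, write $\mathcal A=\mathcal T^{i-1}_{b_i}$ and $\mathcal B=\mathcal T^{i-1}_{1-b_i}$. Put $\mathcal T^i_{1-b_i}=\mathcal B$. Form $\mathcal T^i_{b_i}$ by joining the roots of disjoint copies of $\mathcal A$ and $\mathcal B$ with an edge of color $i$, keeping the root of $\mathcal A$.

Then $\mathcal T^i_y$ has $c^i_y$ vertices and uses only colors at most $i$. Incident edges have different colors. We prove by induction that:

(a) The root vectors of solutions of $\mathcal T^i_y$ are exactly the $u\in F^{-1}(y)$ with $u_1=\dots=u_i=0$.

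(b) After any one edge is deleted, there is a solution whose root vector has a $1$ among its first $i$ coordinates.

In (b), the coordinates of the root vector after the $i$-th can be changed freely, since they affect neither its label nor any edge.

Both statements hold for $i=0$. At step $i$, the tree $\mathcal B$ has a solution, because $F$ is nonconstant when its first $i-1$ inputs are zero. Every solution of $\mathcal B$ has $u_i=0$ at the root, because the root label is $1-b_i$. This proves (a) for both new trees. Statement (b) for $\mathcal B$ is inherited.

For (b) in the joined tree, let $e_i$ be the $i$-th unit vector. By (a), it is a possible root vector of $\mathcal A$.

- If the new edge is deleted, give $\mathcal A$ the root vector $e_i$ and use any solution of $\mathcal B$.
- If an edge of $\mathcal A$ is deleted, apply (b) to $\mathcal A$, set its root coordinate $i$ to $0$, and use any solution of $\mathcal B$.
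- If an edge of $\mathcal B$ is deleted, apply (b) to $\mathcal B$, set its root coordinate $i$ to $1$, and give $\mathcal A$ the root vector $e_i$.

Since $F(0)=1-b_r$, the tree $\mathcal T^r_{b_r}$ has no solution by (a). By (b), it has one after any edge is deleted. ∎

*Proof of Lemma 3.7.* Suppose that the conclusion fails for some $p$. After negating inputs, we may take $p=0$. Then both $F^{-1}(0)$ and $F^{-1}(1)$ are closed under coordinatewise AND. We show by induction on the number of inputs that any such function is computed by a list of single-literal rules on distinct variables.

A constant function needs no rules. Otherwise, the AND of all $u$ with $F(u)\ne F(0)$ also has value different from $F(0)$, so it has a nonzero coordinate $i$. Thus $u_i=0$ implies $F(u)=F(0)$, which is the first rule. The restriction to $u_i=1$ has the same closure property, and induction supplies the remaining rules.

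Since the original $F$ depends on all its inputs, this list has the form (1) after permuting and negating them. That contradicts the hypothesis. ∎
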